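# Characterising the Imprecise Dirichlet Multinomial Model beyond Immediate Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the most conservative coherent inference system that is representation insensitive and specific, has concave surprise, and gives lower probability $1/(1+s)$ to the repetition of a single observation. De Cooman, De Bock and Diniz showed that its immediate predictions are those of the Imprecise Dirichlet Multinomial Model (IDMM) with hyperparameter $s>0$, and conjectured that the two systems coincide. We determine this system completely. It arises from the priors whose densities with respect to Haldane's measure extend to non-decreasing functions that are homogeneous of degree $s$. It differs from the IDMM already for two future observations, so the conjecture fails for every $s$.

We then find how far ahead one must look to single out the IDMM. Let $k^*(s)=2$ for $s\le1$, and $k^*(s)=\max\{3,\lfloor s\rfloor+1\}$ for $s>1$. Suppose that a coherent, representation insensitive and specific system has the IDMM's lower previsions for the next $k^*(s)$ observations, for all category sets and all past data. We prove that it then has the IDMM's lower previsions for any number of future observations, and that no shorter horizon suffices.

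## 1. Introduction

Our topic is the prediction of an exchangeable sequence of variables with values in a finite set of categories. A classical question is which principles single out the Dirichlet priors for such a sequence. For precise probabilities there are several answers, based for instance on Johnson's sufficientness postulate (Zabell, 1982), on neutrality (Fabius, 1973), or on the compatibility of learning with the merging of categories (Böge & Möcks, 1986).

The imprecise counterpart of these priors is the IDMM (Walley, 1996; Walley & Bernard, 1999), and much less is known about what singles it out. De Cooman, Miranda, and Quaeghebeur (2009) studied the question for *immediate* prediction, which concerns the next observation only. De Cooman, De Bock, and Diniz (2015), cited below as DDD, introduced inference systems in order to treat any number of future observations. Their Theorem 26 is, to our knowledge, the closest result to ours. It identifies the immediate predictions of the smallest coherent, representation insensitive and specific system with concave surprise and a given lower probability of repeating a single observation. It leaves all other predictions open, and DDD conjectured that these too are the IDMM's.

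We go beyond that theorem in two ways. In Section 3 we find the smallest system itself, under the same assumptions. The description covers all category sets, all past data and all horizons, and it is exact at the level of sets of desirable gambles. It disproves both conjectures in Section 15 of DDD.

In Section 4 we show that the IDMM can nevertheless be characterised. Among coherent, representation insensitive and specific systems, its lower previsions at all horizons are determined by those at one finite horizon, and we compute the least such horizon for every $s$. It is two for $s=1$ and three for $s=2$. This second result concerns lower previsions, and not the boundaries of the sets of desirable gambles.

Section 2 recalls the framework. Appendix A collects some analytic tools, and the proofs are in Appendix B.

## 2. Inference Systems

We fix $s>0$ throughout. A *category set* $A$ is a non-empty finite set, with $\#A$ elements. For $x\in\mathbb R^A$ and $B\subseteq A$, let $x_B:=\sum_{i\in B}x_i$ and $|x|:=x_A$. We write $x^m:=\prod_ix_i^{m_i}$, and $x^{(m)}$ for the corresponding product of ascending factorials. The unit vectors are $e_i$, the indicator vector of $B$ is $\mathbf 1_B$, and $\mathbf 1:=\mathbf 1_A$. The set $\mathbb N$ excludes zero, $\mathbb N_0$ includes it, and $[n]:=\{1,\dots,n\}$.

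### 2.1 Coherence and Predictions

Let $\Sigma_A$ be the simplex of probability mass functions $\theta$ on $A$, and $\mathcal V(A)$ the space of polynomials on it. A *form* is a homogeneous polynomial of positive degree on $\mathbb R^A$. For all large $n$, each element of $\mathcal V(A)$ is the restriction of a unique form of degree $n$.

A subset of $\mathcal V(A)$ is *Bernstein coherent* if it is a convex cone that contains all monomials $\theta^m$ but not $0$. Such sets represent the coherent exchangeable models (De Cooman & Quaeghebeur, 2012). A *coherent inference system* $\Phi$ assigns a Bernstein coherent set $\Phi(A)$ to every $A$. We write $\Phi\sqsubseteq\Psi$, and call $\Phi$ smaller or more conservative, if $\Phi(A)\subseteq\Psi(A)$ for all $A$.

Given observed counts $m\in\mathbb N_0^A$, the system yields the lower prevision
$$\underline H_A(p|m):=\sup\{c\in\mathbb R:(p-c)\theta^m\in\Phi(A)\}.\tag{1}$$
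The lower prevision of a gamble on the next $k$ observations is found by taking for $p$ its multinomial expectation, and these expectations range over all polynomials of degree at most $k$. By the *$k$-step predictions* of $\Phi$ we therefore mean the values (1) for all $A$, all $m$ and all $p$ of degree at most $k$. They *dominate* those of another system if each value is at least as large.

### 2.2 Representation Insensitivity and Specificity

A *coarsening* from $A$ to $D$ is a linear map $R\colon\mathbb R^A\to\mathbb R^D$ given by $(Rx)_z=\sum_{i\in\rho^{-1}(z)}x_i$, where $\rho$ maps some subset $B$ of $A$ onto $D$. By Theorems 7 and 11 of DDD, a coherent system is both representation insensitive and specific if and only if
$$(p\circ R)\,\theta^m\in\Phi(A)\iff p\,\theta^{Rm}\in\Phi(D)\tag{RS}$$
for all coarsenings $R$, all forms $p$ on $\mathbb R^D$ and all $m\in\mathbb N_0^A$. Representation insensitivity is the case $B=A$, and specificity is the case where $\rho$ is the identity. The class $\mathbb C_{\rm rs}$ of these systems is closed under non-empty infima, which are taken by intersection.

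### 2.3 The IDMM and Its Immediate Predictions

The Dirichlet expectation is determined by
$$\mathrm{Di}_A(\theta^\kappa|\beta)=\beta^{(\kappa)}/|\beta|^{(|\kappa|)},\tag{2}$$
which is continuous in $\beta\in\mathbb R^A_{\ge0}\setminus\{0\}$. Let $\Delta^s_A:=\{\alpha\in\mathbb R^A_{>0}:|\alpha|<s\}$, with closure $\overline\Delta{}^s_A$. We use DDD's version of the IDMM, in which $\Phi^s_{\rm IDM}(A)$ consists of the $p$ with $\mathrm{Di}_A(p|\alpha)>0$ for all $\alpha\in\Delta^s_A$. It belongs to $\mathbb C_{\rm rs}$ (DDD, Theorem 21), and
$$\underline H^s_{{\rm IDM},A}(p|m)=\inf_{\alpha\in\Delta^s_A}\mathrm{Di}_A(p|m+\alpha).\tag{3}$$

In a representation insensitive system, the immediate lower probability of a non-trivial event seen $j$ times in $n$ trials is a number $\varphi(n,j)$ that depends on nothing else. The system has *concave surprise* if $\varphi(n,\cdot)$ is concave for every $n$. Let $\mathbb C^s$ be the class of systems in $\mathbb C_{\rm rs}$ with concave surprise and $\varphi(1,1)=1/(1+s)$. The IDMM belongs to it, with $\varphi(n,j)=j/(n+s)$.

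**Theorem 1** (DDD, Theorem 26)**.** *The smallest member of $\mathbb C^s$ has the same one-step predictions as $\Phi^s_{\rm IDM}$.*

By (1), if the one-step predictions of a coherent system $\Phi$ dominate the IDMM's, then $\Phi(A)$ contains the polynomials
$$q^{s'}_{m,i}:=\theta^m\big[(|m|+s')\theta_i-m_i\big],\qquad m\in\mathbb N_0^A,\ i\in A,\ s'>s.\tag{4}$$
By Theorem 1, this applies to every member of $\mathbb C^s$.

## 3. The Monotone Density Inference Systems

Let $\lambda_A(\mathrm d\theta):=\prod_i\theta_i^{-1}\,\mathrm d\theta$ be Haldane's measure on the interior of $\Sigma_A$, with unit mass if $\#A=1$. Write $\langle p,g\rangle_A:=\int pg\,\mathrm d\lambda_A$.

Let $\mathcal U_A$ be the cone of functions $g\colon\mathbb R^A_{>0}\to[0,\infty)$ that are non-decreasing in every argument and satisfy $g(tx)=t^sg(x)$ for $t>0$. We call $g$ *proper* if $0<\langle1,g\rangle_A<\infty$.

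The IDMM priors correspond to the proper functions $x^\alpha|x|^{s-|\alpha|}$, $\alpha\in\Delta^s_A$. There are many others, such as $\min_ix_i^s$. For two categories $H$ and $T$, membership of $\mathcal U_A$ says that the log-density of the log-odds $\log(\theta_H/\theta_T)$ has slope between $-s\theta_H$ and $s\theta_T$. The class is thus a relative of Walley's (1997) bounded derivative model.

For a form $p$, let $p^\sharp$ be the form whose coefficients are the absolute values of those of $p$.

**Definition 2.** The *monotone density inference system* $\Phi^s_{\rm MD}$ assigns to $A$ the set of non-zero $p\in\mathcal V(A)$ for which there is an $\epsilon>0$ such that
$$\langle p,g\rangle_A\ge\epsilon\langle p^\sharp,g\rangle_A\quad\text{for all proper }g\in\mathcal U_A.$$

We show in Appendix B.2 that this does not depend on the form used to represent $p$.

**Theorem 3.** *For every $s>0$, $\Phi^s_{\rm MD}$ is the smallest member of $\mathbb C^s$. For every $A$, the set $\Phi^s_{\rm MD}(A)$ is the smallest Bernstein coherent set that contains the polynomials* (4)*. For all $p\in\mathcal V(A)$ and $m\in\mathbb N_0^A$,*
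$$\underline H^s_{{\rm MD},A}(p|m)=\inf\left\{\frac{\langle p\,\theta^m,g\rangle_A}{\langle\theta^m,g\rangle_A}:g\in\mathcal U_A\text{ proper}\right\}.\tag{5}$$

*Running Example.* Let $A=\{H,T\}$, and consider the event that the first two observations differ. Its polynomial is $2\theta_H\theta_T$, and its prior upper probabilities are
$$\overline P_{\rm MD}=\frac{2^{-s}}{(s+1)\int_0^{1/2}t^{s-1}(1-t)^{-1}\,\mathrm dt}\;>\;\frac{s}{2(s+1)}=\overline P_{\rm IDM}.\tag{6}$$
For $s=1$ the two values are $1/(4\ln2)\approx0.361$ and $1/4$. For $s=2$ they are $1/(12\ln2-6)\approx0.431$ and $1/3$. ◊

DDD also conjectured that, when concave surprise is dropped, the smallest system is $\Phi^s_{\rm MC}:=\inf\{\Phi_{\rm SC},\Phi^s_{\rm IDM}\}$. Here $\Phi_{\rm SC}$ is their skeptically cautious system, whose prior lower prevision is the minimum over the vertices of the simplex (DDD, Equation (49)). The same example settles this conjecture.

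**Corollary 4.** *For every $s>0$, $\Phi^s_{\rm IDM}$ is not the smallest member of $\mathbb C^s$, and $\Phi^s_{\rm MC}$ is not the smallest member of $\mathbb C_{\rm rs}$ with $\varphi(1,1)=1/(1+s)$.*

## 4. Characterisation of the IDMM Predictions

Theorem 3 shows that (RS) adds nothing to the coherent consequences of the IDMM's immediate predictions. At longer horizons it becomes very restrictive. Let
$$k^*(s):=\begin{cases}2&\text{if }0<s\le1,\\3&\text{if }1<s<3,\\\lfloor s\rfloor+1&\text{if }s\ge3.\end{cases}\tag{7}$$

**Theorem 5.** *Let $s>0$ and $k\in\mathbb N$.*

(i) *Let $k\ge k^*(s)$ and $\Phi\in\mathbb C_{\rm rs}$. If the $k$-step predictions of $\Phi$ dominate those of $\Phi^s_{\rm IDM}$, then so do its $n$-step predictions, for all $n$.*

(ii) *Let $k\ge k^*(s)$ and $\Phi\in\mathbb C_{\rm rs}$. If the $k$-step predictions of $\Phi$ equal those of $\Phi^s_{\rm IDM}$, then so do its $n$-step predictions, for all $n$.*

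(iii) *Let $k<k^*(s)$. There is a $\Psi\in\mathbb C^s$ with $\Psi\sqsubseteq\Phi^s_{\rm IDM}$ that has the same $k$-step predictions as $\Phi^s_{\rm IDM}$, but a strictly smaller lower prevision at some longer horizon.*

The proof runs as follows. We associate with $\Phi$ a cone of prior densities for each category set. By (RS), a density on a coarse category set is an average of slices of a density on a finer one, and these slices again belong to the coarse cone. For an extreme density, all slices must therefore be proportional. This use of extreme rays is modelled on Choquet and Deny (1960), and the resulting independence is a form of neutrality (Fabius, 1973).

Repeated splitting of categories then writes an extreme density as $\theta^\gamma\phi$, where $\phi$ is homogeneous of some degree $d\le s-|\gamma|$. The $k$-step predictions impose sign conditions of order up to $k$ on $\phi$. If $d\le k-1$, these force $\phi$ to be a polynomial with non-negative coefficients, so that the density is a Dirichlet mixture. Three-step predictions also force $d$ to be an integer. This last step is a finite-moment analogue of the classical fact that $(1+e^t)^d$, $d\geq0$, is the Laplace transform of a positive measure only for integer $d$.

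*Running Example.* Take $s=1$. A subject who accepts (RS) and the IDMM's immediate predictions may have upper probability $1/(4\ln2)$ for two different outcomes. Once she accepts all the IDMM's two-step predictions, she is committed to its lower previsions for every number of future observations. For $s=2$, this commitment follows from three-step predictions, but not from two-step ones. ◊

## 5. Conclusion

The principles in Theorem 1 lead exactly to the monotone density system, which is strictly more conservative than the IDMM. Within $\mathbb C_{\rm rs}$, the IDMM's lower previsions are instead determined by its $k$-step predictions, precisely when $k\ge k^*(s)$.

We leave two questions open. Corollary 4 rules out the proposed candidate for the smallest system without concave surprise, but we have not identified that system. Nor have we described the smallest member of $\mathbb C_{\rm rs}$ with the IDMM's $k$-step predictions when $1<k<k^*(s)$.

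## Appendix A. Haldane's Measure and Slices

We use the Hahn–Banach, Krein–Milman and Schauder–Tychonoff theorems (Rudin, 1991). We also use Milman's theorem from the same source: if a compact convex set is the closed convex hull of a compact subset, then that subset contains all its extreme points. Finally, a polynomial that is strictly positive on $\Sigma_A$ is a positive combination of monomials (Pólya's theorem; DDD, Proposition 28).

Every $g\in\mathcal U_A$ satisfies
$$g(y)\min_i(x_i/y_i)^s\le g(x)\le g(y)\max_i(x_i/y_i)^s.\tag{8}$$
So a non-zero $g$ is positive, is bounded on the simplex by $g(\mathbf 1)$, and has $\log g$ Lipschitz in $\log x$. On $\mathcal U_A$, pointwise and locally uniform convergence agree, and $\{g\in\mathcal U_A:g(\mathbf 1)=1\}$ is compact.

Write $\mathrm dx/x:=\prod_i\mathrm dx_i/x_i$. In the coordinates $x=r\theta$ this measure is $(\mathrm dr/r)\,\lambda_A(\mathrm d\theta)$. Hence, for $G$ homogeneous of degree $a>0$,
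$$\int_{\mathbb R^A_{>0}}G(x)e^{-|x|}\frac{\mathrm dx}x=\Gamma(a)\int G\,\mathrm d\lambda_A.\tag{9}$$
We write $E_\beta$ for expectation when the components $X_i$ of $X$ are independent Gamma variables with shapes $\beta_i>0$ and scale one.

Let $R$ be a coarsening, given by $\rho\colon B\to D$. Let $\Omega$ be the set of pairs $\omega=(u,v)$, where $u$ consists of a positive mass function on each block $\rho^{-1}(z)$, and $v$ is a positive mass function on $\{0\}\sqcup(A\setminus B)$. Define $T_\omega\colon\mathbb R^D\to\mathbb R^A$ by
$$(T_\omega y)_i:=v_0u_iy_{\rho(i)}\quad(i\in B),\qquad(T_\omega y)_i:=v_i|y|\quad(i\notin B).$$
Then $RT_\omega y=v_0y$. We call the functions $g\circ T_\omega$ the *slices* of $g$. They lie in $\mathcal U_D$ if $g\in\mathcal U_A$.

Let $\lambda_\Omega$ be the product of the Haldane measures on the factors of $\Omega$. Apply polar coordinates to each block, then to the block totals, and then to $x_B$ together with the remaining variables. This shows that $(\omega,\theta)\mapsto T_\omega\theta$ carries $\lambda_\Omega\otimes\lambda_D$ to $\lambda_A$. So for a form $p$ of degree $n$, whenever the left side converges absolutely,
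$$\langle(p\circ R)\theta^m,g\rangle_A=\int_\Omega v_0^{n+m_B}\prod_{i\in B}u_i^{m_i}\prod_{i\notin B}v_i^{m_i}\;\langle p\,\theta^{Rm},g\circ T_\omega\rangle_D\,\lambda_\Omega(\mathrm d\omega).\tag{10}$$

**Lemma 6.** *Let $L_z$ be linear functionals on a vector space, depending pointwise continuously on $z$ in a compact metric space. Any linear $L\ge\min_zL_z$ equals $\int L_z\,\pi(\mathrm dz)$ for some probability measure $\pi$.*

*Proof.* These mixtures form a convex set that is compact under pointwise convergence, and by assumption no vector separates $L$ from it. □

## Appendix B. Proofs

### B.1 Positive Functionals

We identify $\Sigma_K$, for $\emptyset\ne K\subseteq A$, with a face of $\Sigma_A$. Let $S(p)$ be the set of $K$ for which $p$ does not vanish identically on $\Sigma_K$. For a form, these are the $K$ that include the support of one of its monomials, so $S(p^\sharp)=S(p)$. For such a family $S$, the space $\mathcal I_S:=\{q\in\mathcal V(A):S(q)\subseteq S\}$ is spanned by the monomials with support in $S$.

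**Lemma 7.** *Let $\mathcal C$ be a convex cone containing $0$, all monomials and the polynomials* (4)*. Let $p_0\ne0$ be a form with non-negative coefficients. For each $q\in\mathcal I_{S(p_0)}$ there is a $c>0$ with $cp_0-q\in\mathcal C$.*

*Proof.* Order $\mathcal V(A)$ by $\mathcal C$. Then $\theta^m$ dominates $\theta^{m+e_i}$, because the difference is a sum of monomials. If $m_i\ge1$, then $\theta^{m+e_i}$ dominates a positive multiple of $\theta^m$, by (4). So a monomial with support $K$ dominates a positive multiple of $\theta^{\mathbf 1_K}$, which dominates every monomial whose support includes $K$. Apply this to the monomials of $p_0$. □

**Lemma 8.** *Let $\mathcal H$ be a Bernstein coherent set containing the polynomials* (4)*. Let $p_0$ be as in Lemma 7, and $S:=S(p_0)$. Call a linear functional positive if it is non-negative on the elements of $\mathcal H$ in its domain.*

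(a) *A positive functional on a subspace of $\mathcal I_S$ containing $p_0$ has a positive extension to $\mathcal I_S$.*

(b) *If $p\in\mathcal I_S\setminus\mathcal H$, there is a positive $L$ on $\mathcal I_S$ with $L(p_0)=1$ and $L(p)\le0$.*

(c) *For every positive $L$ on $\mathcal I_S$ there are $g_K\in\mathcal U_K$ such that, with absolute convergence,*
$$L(q)=\sum_{K\in S}\langle q|_{\Sigma_K},g_K\rangle_K\quad\text{for all }q\in\mathcal I_S.\tag{11}$$

*Proof.* By Lemma 7 and coherence, $\sigma(q):=\inf\{c:cp_0-q\in\mathcal H\cup\{0\}\}$ is finite and sublinear on $\mathcal I_S$. It satisfies $\sigma(\pm p_0)=\pm1$, and $\sigma(-q)\le0$ for $q\in\mathcal H\cap\mathcal I_S$. A positive functional $L$ is bounded above by $L(p_0)\sigma$, so Hahn–Banach gives (a). If $p\notin\mathcal H$ then $\sigma(-p)\ge0$, and a linear $L\le\sigma$ with $L(-p)=\sigma(-p)$ gives (b).

For (c), note that $L(q^s_{m,i})\ge0$ whenever the support of $m$ is in $S$, by letting $s'\downarrow s$ in (4).

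*Step 1: a representing measure.* For $B\in S$, the functional $q\mapsto L(\theta^{\mathbf 1_B}q)$ is non-negative on strictly positive polynomials. It is therefore integration against a finite measure $\nu_B$ on $\Sigma_A$. For $i\in B$, expand $(1-\theta_i)^r=(\sum_{j\ne i}\theta_j)^r$ and use $L(q^s_{m,i})\ge0$ with $m_i=1$. This gives
$$\int(1-\theta_i)^{r+1}\,\mathrm d\nu_B\le\Big(1-\frac1{\#B+r+s}\Big)\int(1-\theta_i)^r\,\mathrm d\nu_B.$$
These integrals tend to zero, so $\nu_B\{\theta_i=0\}=0$. Also $\theta^{\mathbf 1_{B'}}\nu_B=\theta^{\mathbf 1_B}\nu_{B'}$, as the moments agree. The measures $\nu_B/\theta^{\mathbf 1_B}$ thus combine into one measure $\nu$ on $\bigcup_{K\in S}\operatorname{int}\Sigma_K$, and $L(q)=\int q\,\mathrm d\nu$ with absolute convergence.

*Step 2: separating the faces.* Let $m$ have support $K\in S$, and let $i\in K$. Summing over $\kappa\in\mathbb N_0^K$ with $|\kappa|=r$ gives
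$$\sum_\kappa\binom r\kappa q^s_{m+\kappa,i}=\theta_K^r\,q^s_{m,i}-r\theta^m\theta_i\theta_K^{r-1}(1-\theta_K).$$
Hence $\int\theta_K^r\,q^s_{m,i}\,\mathrm d\nu\ge0$. Letting $r\to\infty$ yields $\int_{\operatorname{int}\Sigma_K}q^s_{m,i}\,\mathrm d\nu\ge0$. We may now restrict $\nu$ to $\operatorname{int}\Sigma_K$. We assume $\#K\ge2$, since a vertex is trivial.

*Step 3: the density.* Put $\theta=e^t/|e^t|$ for $t\in\mathbb R^K$, and $\partial_i:=\partial/\partial t_i$. Then $q^s_{m,i}=(s\theta_i-\partial_i)\theta^m$. So
$$\int(s\theta_i-\partial_i)\psi\,\mathrm d\nu\ge0$$
whenever $\psi=\theta^{\mathbf 1_K}q$ with $q$ a strictly positive polynomial on $\Sigma_K$. The integrand is bounded by a constant times $\theta^{\mathbf 1_K}\|q\|_{C^1}$. By polynomial approximation in $C^1$, the inequality therefore holds for all non-negative $\psi\in C_c^\infty(\operatorname{int}\Sigma_K)$.

Let $\tilde\nu$ be the image of $r^{s-1}\mathrm dr\otimes\nu$ under $(r,\theta)\mapsto\log(r\theta)$. For non-negative $\chi\in C_c^\infty(\mathbb R^K)$, take
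$$\psi(\theta):=\int_0^\infty\chi(\log(r\theta))r^{s-1}\,\mathrm dr=|e^t|^s\int_{\mathbb R}\chi(t+\tau\mathbf 1)e^{s\tau}\,\mathrm d\tau.$$
The inequality becomes $\int\partial_i\chi\,\mathrm d\tilde\nu\le0$. Moreover, translating a set by $\tau\mathbf 1$ multiplies its $\tilde\nu$-measure by $e^{s\tau}$. So the mollifications of $\tilde\nu$, read as functions of $x=e^t$, belong to $\mathcal U_K$. Their integrals over any compact set stay bounded, so by (8) a subsequence converges locally uniformly to some $g_K\in\mathcal U_K$. Then $\tilde\nu=g_K(e^t)\,\mathrm dt$, which means that $\nu=g_K\lambda_K$. □

### B.2 Proofs of Results in Section 3

Let $\mathcal E_A:=\{p\in\mathcal V(A):\langle p,g\rangle_A\ge0\text{ for all proper }g\in\mathcal U_A\}$.

**Lemma 9.**

(a) *$\mathcal E_A$ contains the monomials, and $q^{s'}_{m,i}$ for all $s'\ge s$.*

(b) *The cones $\mathcal E_A$ satisfy* (RS)*.*

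(c) *If $p\in\mathcal E_A$, $\emptyset\ne K\subseteq A$ and $h\in\mathcal U_K$, then $\langle p|_{\Sigma_K},h\rangle_K\ge0$ whenever this integral converges absolutely.*

*Proof.* (a) Only $q^s_{m,i}$ with $m_i\ge1$ needs an argument. By (9),
$$\Gamma(|m|+s)\langle q^s_{m,i},g\rangle_A=\int x^m(x_i-m_i)g(x)e^{-|x|}\frac{\mathrm dx}x.$$
The integral over $x_i$ is a positive multiple of the covariance of two non-decreasing functions of a Gamma variable with shape $m_i$. So it is non-negative.

(b) Almost every slice of a proper $g$ is proper, so (10) gives the implication from right to left. For the converse, let $0\ne h\in\mathcal U_D$, $a:=s/\#A$ and $0<\eta<1$. Put
$$g_\eta(x):=h(Rx)^{1-\eta}x^{\eta a\mathbf 1},\qquad h_\eta(y):=h(y)^{1-\eta}y^{\eta aR\mathbf 1}.$$
Then $g_\eta\in\mathcal U_A$ is proper, and on $\Sigma_D$ all its slices are positive multiples of $h_\eta$. Also $h_\eta\le h+y^{aR\mathbf 1}$, and $h_\eta\to h$ as $\eta\to0$. If $(p\circ R)\theta^m\in\mathcal E_A$, then (10) gives $\langle p\,\theta^{Rm},h_\eta\rangle_D\ge0$. For proper $h$, dominated convergence completes the argument.

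(c) First let $h$ be proper, and use $g_\eta$ with $R$ the restriction to $K$. For a monomial,
$$\int x^mg_\eta(x)e^{-|x|}\frac{\mathrm dx}x=\prod_{i\notin K}\Gamma(m_i+\eta a)\int y^{Rm}h_\eta(y)e^{-|y|}\frac{\mathrm dy}y.$$
Divide by $\Gamma(\eta a)^{\#(A\setminus K)}$ and let $\eta\to0$. The last integral converges by domination, and only the monomials supported in $K$ survive. By (9), $\langle p|_{\Sigma_K},h\rangle_K\ge0$. Thus $p|_{\Sigma_K}\in\mathcal E_K$.

For general $h\neq0$, apply this to the proper functions $h_\eta$ obtained from the identity coarsening of $K$, and use dominated convergence again. □

*Proof of Theorem 3.* By Lemmas 7 and 9(a), the condition that $p-\epsilon p^\sharp\in\mathcal E_A$ for some $\epsilon>0$ does not depend on the form representing $p$.

Every $p\in\Phi^s_{\rm MD}(A)$ has $\langle p,g\rangle_A>0$ for all proper $g$. In particular, a sum of such polynomials is non-zero, and $\Phi^s_{\rm MD}\sqsubseteq\Phi^s_{\rm IDM}$. For forms of equal degree, $p^\sharp+q^\sharp-(p+q)^\sharp$ has non-negative coefficients. So $\Phi^s_{\rm MD}(A)$ is a convex cone. It contains the monomials and not $0$, and is therefore Bernstein coherent.

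The operation $\sharp$ commutes with multiplication by a monomial and with composition with a coarsening. Hence (RS) follows from Lemma 9(b).

Let $c^*$ be the infimum in (5). If $c>c^*$, then $(p-c)\theta^m\notin\mathcal E_A$. If $c<c^*$, then $(p-c)\theta^m\in\Phi^s_{\rm MD}(A)$, because $(p-c)^\sharp$ is bounded on $\Sigma_A$. This proves (5).

By Lemma 9(a), every posterior in (5) gives $\theta_i$ an expectation of at least $m_i/(|m|+s)$. It therefore gives $\sum_if_i\theta_i$ an expectation of at least $(\sum_if_im_i+s\min f)/(|m|+s)$, which is the IDMM's lower prevision. Since $\Phi^s_{\rm MD}\sqsubseteq\Phi^s_{\rm IDM}$, the one-step predictions coincide. Hence $\Phi^s_{\rm MD}\in\mathbb C^s$, and $\Phi^s_{\rm MD}(A)$ contains the polynomials (4).

Finally, let $\mathcal H$ be any Bernstein coherent set containing the polynomials (4), and suppose that $p\in\Phi^s_{\rm MD}(A)\setminus\mathcal H$. Lemma 8(b), with $p_0=p^\sharp$, gives a positive $L$ with $L(p^\sharp)=1$ and $L(p)\le0$. But $p-\epsilon p^\sharp\in\mathcal E_A$ for some $\epsilon>0$, so (11) and Lemma 9(c) give $L(p)\ge\epsilon$, a contradiction. Thus $\Phi^s_{\rm MD}(A)\subseteq\mathcal H$. By Theorem 1, we may take $\mathcal H=\Phi(A)$ for any $\Phi\in\mathbb C^s$. □

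*Proof of Equation* (6) *and Corollary 4.* Write $\theta=(t,1-t)$. The event is symmetric, so in (5) we may symmetrise $g$ and integrate over $0<t\le1/2$. There, $g(t,1-t)/t^s=g(1,(1-t)/t)$ is non-increasing, while $2t(1-t)$ is increasing. By the covariance inequality for monotone functions, the expectation of $2t(1-t)$ is largest when $g(t,1-t)=t^s$ on this interval. This is attained by $g=\min\{x_H,x_T\}^s$, and gives the first value in (6).

The inequality holds because $(1-t)^{-1}<2$ on $(0,1/2)$. The IDMM value follows from (2) and (3).

The polynomial $2\theta_H\theta_T$ vanishes at both vertices, so its prior upper prevision under $\Phi_{\rm SC}$ is zero. Under $\Phi^s_{\rm MC}$ it is therefore $\overline P_{\rm IDM}$. So neither $\Phi^s_{\rm IDM}\sqsubseteq\Phi^s_{\rm MD}$ nor $\Phi^s_{\rm MC}\sqsubseteq\Phi^s_{\rm MD}$ holds. □

### B.3 Extreme Densities

In this section, $\Phi\in\mathbb C_{\rm rs}$ is a system whose $k$-step predictions dominate the IDMM's, for some $k\ge1$. Let $\mathcal I_A:=\mathcal I_{\{A\}}=\theta^{\mathbf 1}\mathcal V(A)$, and
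$$\mathcal G_A:=\{g\in\mathcal U_A:\langle p,g\rangle_A\ge0\text{ for all }p\in\Phi(A)\cap\mathcal I_A\}.$$
These integrals converge even for improper $g$, since $\theta^{\mathbf 1}\lambda_A$ is finite. By (8), $\mathcal G_A$ is a closed convex cone with a compact base. We call a non-zero element *extreme* if it spans an extreme ray. Lemma 8(a,c) gives the following extension property.

**(E)** *Let $W\subseteq\mathcal I_A$ be a subspace containing a non-zero form with non-negative coefficients. Every linear functional on $W$ that is non-negative on $W\cap\Phi(A)$ equals $\langle\cdot,g\rangle_A$ for some $g\in\mathcal G_A$.*

**Lemma 10.** *For any coarsening from $A$ to $D$, all slices of any $g\in\mathcal G_A$ belong to $\mathcal G_D$.*

*Proof.* The map $T_\omega$ factors through $\mathbb R^B$, so it suffices to treat two cases.

Suppose $B=A$. For $m\in\mathbb N^A$, let $\bar g_m\in\mathcal U_D$ be the average of the slices under the probability measure proportional to $u^m\lambda_\Omega$. By (RS) and (10), $\langle\cdot,\bar g_m\rangle_D$ is non-negative on $\Phi(D)\cap\theta^{Rm}\mathcal V(D)$. By (E), it agrees on $\theta^{Rm}\mathcal V(D)$ with $\langle\cdot,h\rangle_D$ for some $h\in\mathcal G_D$. Moments determine finite measures on a simplex, so $\bar g_m=h\in\mathcal G_D$. Now fix $u$ and take $m=\lceil ju\rceil$ with $j\to\infty$. The averaging measures concentrate at $u$, so $\bar g_m$ converges to the slice at $u$, which thus lies in $\mathcal G_D$.

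Suppose $\rho$ is the identity on $B$, and let $p\in\Phi(B)\cap\mathcal I_B$. Represent $p$ by a form of any large degree $n$, and let $m$ be zero on $B$ and positive elsewhere. Then $p\,\theta^m\in\Phi(A)\cap\mathcal I_A$. By (10), the bounded continuous function $v\mapsto\langle p,g\circ T_\omega\rangle_B$ has non-negative expectation under the Dirichlet distribution with parameters $(n,(m_i)_{i\notin B})$. These distributions can be made to concentrate at any $v$, so the function is non-negative. □

**Lemma 11.** *For any coarsening from $A$ to $D$ and any extreme $h\in\mathcal G_D$, there is an extreme $g\in\mathcal G_A$ all of whose slices are positive multiples of $h$.*

*Proof.* For $f\in\mathcal G_D$, write $f[p]:=\langle p\,\theta^{R\mathbf 1},f\rangle_D$, and let $\mathcal B:=\{f\in\mathcal G_D:f[1]=1\}$. This set is compact and convex. The continuous maps $f\mapsto f[p]$ separate its points, and hence induce its topology.

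For $0\ne g\in\mathcal G_A$, let $g^\omega$ be the normalised slice. It lies in $\mathcal B$ by Lemma 10, and is continuous in $(g,\omega)$. Let $\mathcal X$ be the set of $f\in\mathcal B$ for which some $g\in\mathcal G_A$ with $g(\mathbf 1)=1$ has $g^\omega=f$ for all $\omega$. This set is compact.

We claim that every map $f\mapsto f[p]$ attains its minimum over $\mathcal B$ on $\mathcal X$. For $n>\deg p$, restricting to polynomials of degree at most $n$ maps $\mathcal B$ onto a finite-dimensional compact convex set $\mathcal B_n$. Choose an extreme point $b$ of $\mathcal B_n$ that minimises $b[p]$. By (RS) and (E), there is a non-zero $g_n\in\mathcal G_A$ such that
$$\langle(q\circ R)\theta^{\mathbf 1},g_n\rangle_A=b[q]\quad\text{for all forms }q\text{ of degree }n.$$
By (10), $b$ is an average of the restrictions of the $g_n^\omega$, with an everywhere positive density on $\Omega$. By extremality and continuity, all these restrictions equal $b$.

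Rescale so that $g_n(\mathbf 1)=1$, and take a subsequential limit $g$. All moments of $g^\omega$ are independent of $\omega$, and $g^\omega[p]$ is minimal. This proves the claim.

So $\mathcal B$ is the closed convex hull of $\mathcal X$, and by Milman's theorem $h/h[1]\in\mathcal X$. The closed convex cone of all $g\in\mathcal G_A$ whose slices are multiples of $h$ is thus non-zero. By Lemma 10 and the extremality of $h$, it is a face of $\mathcal G_A$. Any of its extreme rays provides the required $g$. □

We say that a non-negative function $G$ on $\mathbb R^C_{>0}$ has *property $(D_k)$* if for each $m\in\mathbb N^C$ there is a finite measure $\pi$ on $\overline\Delta{}^s_C$ such that
$$E_m[X^\kappa G(X)]=\int(m+\alpha)^{(\kappa)}\,\pi(\mathrm d\alpha)\quad\text{for all }|\kappa|\le k.\tag{12}$$
Below, $o$ denotes an additional category.

**Lemma 12.** *Let $g_j\in\mathcal G_{C\cup\{o\}}$, and let $M_j\to\infty$ be natural numbers. If $g_j(\cdot,M_j)$ converges pointwise to a positive function $G$, then $G$ has property $(D_k)$.*

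*Proof.* Fix $m\in\mathbb N^C$. Consider the probability measure proportional to $\theta^m\theta_o^{M_j}g_j\lambda_{C\cup\{o\}}$. By the definition of $\mathcal G_{C\cup\{o\}}$, its expectation dominates the lower prevision of $\Phi$ given $(m,M_j)$. It therefore dominates the IDMM's on polynomials of degree at most $k$.

Let $X$ have shapes $m$, and let $Y_j$ be an independent Gamma variable with shape $M_j$. By (9) and Lemma 6, there is a probability measure $\pi_j$ on $\overline\Delta{}^s_{C\cup\{o\}}$ such that, for $\kappa\in\mathbb N_0^C$ with $|\kappa|\le k$,
$$\frac{E[X^\kappa g_j(X,Y_j)]}{(|m|+M_j+s)^{(|\kappa|)}\,E[g_j(X,Y_j)]}=\int\frac{(m+\alpha)^{(\kappa)}}{(|m|+M_j+|\alpha|+\alpha_o)^{(|\kappa|)}}\,\pi_j(\mathrm d\alpha,\mathrm d\alpha_o).$$

By (8), the ratio $g_j(X,Y_j)/g_j(X,M_j)$ lies between $\min\{1,Y_j/M_j\}^s$ and $\max\{1,Y_j/M_j\}^s$. Both bounds are independent of $X$ and have expectations tending to one. Also $g_j(x,M_j)\le g_j(\mathbf 1,M_j)(1+|x|)^s$. Hence $E[X^\kappa g_j(X,Y_j)]\to E_m[X^\kappa G(X)]$. Multiply the displayed identity by $M_j^{|\kappa|}$, and pass to a weakly convergent subsequence of the $\pi_j$. □

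Let $R_r$ be the coarsening from $D\times[r]$ to $D$ that sums over the second index.

**Lemma 13.** *Let $h\in\mathcal G_D$ be extreme. Then $h=\theta^\gamma\phi$ on $\operatorname{int}\Sigma_D$, where $\gamma\in\mathbb R^D_{\ge0}$, and where $\phi$ is positive, non-decreasing and homogeneous of some degree $d$ with $0\le d\le s-|\gamma|$. Moreover, $\phi\circ R_r$ has property $(D_k)$ for every $r$.*

*Proof.* Put $f(y):=h(y/|y|)$. Products and quotients of vectors are taken component-wise.

*Step 1: splitting off categories of small weight.* For $n\ge2$, apply Lemma 11 to the coarsening from $(D\times[n])\cup\{o\}$ to $D$ that discards $o$ and sums over $[n]$. We obtain an extreme $g_n$ such that $g_n(x,w)/(w^sf(R_nx))$ depends only on the proportions of $x$ within its blocks and on $|x|/w$.

The function $g_n$ is locally Lipschitz, so we can choose a point $(x^0,w^0)$ at which it is differentiable. At this point, the numbers $x_{z,i}\,\partial\log g_n/\partial x_{z,i}$ are non-negative, and their sum is at most $s$ by Euler's identity. After renaming categories within blocks, the number $a_z$ belonging to $(z,1)$ is at most $s/n$ for each $z$.

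Fix $r$, and apply Lemma 11 to $g_n$, splitting each category $(z,1)$ into $r$ categories with variables $\xi_{z,1},\dots,\xi_{z,r}$. Write $x'$ for the variables $x_{z,i}$ with $i\ge2$. We obtain a member of the corresponding cone $\mathcal G$ of the form
$$b_{n,r}(\xi)\,g_n(R_r\xi,x',w),$$
where $b_{n,r}$ is positive, locally Lipschitz and invariant under rescaling any block of $\xi$, and $b_{n,r}(\mathbf 1)=1$.

Let $\xi$ be a point of differentiability of $b_{n,r}$. By the invariance we may assume that $R_r\xi=(x^0_{z,1})_z$. Monotonicity of the product gives
$$\xi_{z,j}\frac{\partial\log b_{n,r}}{\partial\xi_{z,j}}\ge-a_z\frac{\xi_{z,j}}{(R_r\xi)_z}.$$
The left sides sum to zero over $j$, so their absolute values sum to at most $2s/n$. As this holds almost everywhere, $b_{n,r}\to1$ pointwise as $n\to\infty$.

Let $F_n(y,y',w)$ be the slice of $g_n$ given by $x_{z,1}=y_z$ and $x_{z,i}=y'_z/(n-1)$ for $i\ge2$, rescaled so that $F_n(\mathbf 1)=1$. A subsequence, which does not depend on $r$, converges to a function of the form
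$$F(y,y',w)=w^s\,c\big(y'/y,\ |y+y'|/w\big)\,f(y+y').\tag{13}$$
By Lemma 10, $b_{n,r}(\xi)F_n(R_r\xi,y',w)$ lies in the cone $\mathcal G$ for its category set. Hence so does the limit $F(R_r\xi,y',w)$, for every $r$. Evaluating (13) at $y+y'=\mathbf 1$ and using (8) shows that $\log c$ is Lipschitz in the logarithms of its arguments.

*Step 2: passing to the boundary.* Let $\Lambda$ be the set of locally uniform limits of $c(\epsilon_j\,\cdot)/c(\epsilon_j)$ along sequences $\epsilon_j=(\delta_j,\tau_j)\to0$ in $\mathbb R^D_{>0}\times\mathbb R_{>0}$. It is non-empty by the Lipschitz property. For $\bar c\in\Lambda$, Equation (13) gives
$$\frac{F(\tau_jy,\tau_j\delta_jy',1)}{c(\epsilon_j)}\longrightarrow G_{\bar c}(y,y'):=\bar c(y'/y,|y|)\,f(y).$$
We claim that:

(a) $G_{\bar c}$ is non-decreasing, and $G_{\bar c}(ty,ty')\le t^sG_{\bar c}(y,y')$ for $t\ge1$;

(b) $\xi\mapsto G_{\bar c}(R_r\xi,\mathbf 1)$ has property $(D_k)$ for every $r$.

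Statement (a) is inherited from $F$. For (b), let $M_j:=\lceil1/\tau_j\rceil$. By the Lipschitz property, we may replace $\tau_j$ by $1/M_j$ without changing $\bar c$. Put $t_j:=(1+\tau_j|\delta_j|)^{-1}$, which tends to one. The function
$$(\xi,w)\mapsto\frac{F(R_r\xi,\ t_j\tau_j\delta_jw,\ t_jw)}{M_j^s\,c(\epsilon_j)}$$
is a multiple of a slice for the coarsening that pools the $y'$-categories with $o$. So it belongs to $\mathcal G_{(D\times[r])\cup\{o\}}$. By (8), its value at $(\xi,M_j)$ tends to $G_{\bar c}(R_r\xi,\mathbf 1)$. Lemma 12 now gives (b).

*Step 3: extracting a power.* Let $\mathcal K$ be the closed convex hull of $\Lambda$ under locally uniform convergence. Its members equal one at $\mathbf 1$, and their logarithms obey the same Lipschitz bound, so $\mathcal K$ is compact. They satisfy (a) and (b), since both properties are preserved by convex combinations and limits; for (b), dominated convergence applies by (a).

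For a positive vector $a$, consider the map $\bar c\mapsto\bar c(a\,\cdot)/\bar c(a)$. It is continuous, preserves $\Lambda$, and takes convex combinations to convex combinations. It therefore preserves $\mathcal K$, and has a fixed point $c_1$ by the Schauder–Tychonoff theorem. The set $\{\bar c\in\mathcal K:\bar c(a\,\cdot)=c_1(a)\bar c\}$ is again non-empty, compact, convex and invariant under all these maps.

Repeat the argument for a countable dense set of vectors $a$, and intersect the resulting nested sets. This produces a multiplicative member of $\mathcal K$, say $\bar c(t,v)=t^\gamma v^N$. For this member,
$$G_{\bar c}(y,y')=(y')^\gamma\phi(y),\qquad\phi(y):=y^{-\gamma}|y|^Nf(y).$$
By (a), $\gamma\ge0$, $N\le s$, and $\phi$ is non-decreasing. So its degree $d=N-|\gamma|$ lies in $[0,s-|\gamma|]$. Statement (b) completes the proof. □

**Lemma 14.** *If $k\ge k^*(s)$, the function $\phi$ in Lemma 13 is a polynomial with non-negative coefficients.*

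*Proof.* Put $\mu(m):=E_m[\phi(X)]$ for $m\in\mathbb N^D$, and let $\nabla_z$ be the forward difference in $m_z$. By the additivity of Gamma variables, for $m'\in\mathbb N^{D\times[r]}$,
$$E_{m'}[X^\kappa\phi(R_rX)]=(m')^{(\kappa)}\mu(R_r(m'+\kappa)).\tag{14}$$

Let $m\ge k\mathbf 1$, and let $\kappa\in\mathbb N_0^D$ with $|\kappa|\le k$. Choose $m'\in\mathbb N^{D\times[k]}$ with $R_km'=m$, and a set $J\subseteq D\times[k]$ with $\kappa_z$ elements in block $z$. By (12) and (14),
$$\mu(m+R_k\mathbf 1_{J'})=\int\prod_{j\in J'}(1+\alpha_j/m'_j)\,\mathrm d\pi\quad\text{for all }J'\subseteq J.$$
Inclusion–exclusion gives
$$\nabla^\kappa\mu(m)=\int\prod_{j\in J}\frac{\alpha_j}{m'_j}\,\mathrm d\pi\ge0\qquad(m\ge k\mathbf 1,\ |\kappa|\le k).\tag{15}$$
Homogeneity gives $E_m[|X|\phi(X)]=(|m|+d)\mu(m)$, that is, $\sum_zm_z\nabla_z\mu=d\mu$. Taking differences repeatedly, we find
$$\sum_z(m_z+\kappa_z)\nabla_z\nabla^\kappa\mu(m)=(d-|\kappa|)\nabla^\kappa\mu(m).\tag{16}$$

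*If $k\ge3$, then $d$ is an integer.* Take $r\ge k$ and $m'=\mathbf 1$, and normalise the measure $\pi$ in (12) to a probability measure. Computing $E_{m'}[|X|^l\phi(R_rX)]$ both by homogeneity and by (12) gives
$$\int(|m'|+|\alpha|)^{(l)}\,\mathrm d\pi=(|m'|+d)^{(l)}\quad\text{for }l=1,2.$$
So $|\alpha|=d$ almost surely.

For $j$ in block $z$ and $l\le3$, Equations (12) and (14) give $\mu(r\mathbf 1+le_z)/\mu(r\mathbf 1)=\int\binom{\alpha_j+l}l\,\mathrm d\pi$. Since $\binom{a+l}{l}=\sum_i\binom li\binom ai$, it follows that
$$\int\binom{\alpha_j}l\,\mathrm d\pi=\frac{\nabla_z^l\mu(r\mathbf 1)}{\mu(r\mathbf 1)}\le\Big(\frac dr\Big)^l,$$
where the inequality comes from (15) and (16). Now $a(a-1)^2=6\binom a3+2\binom a2$, so $\int\sum_j\alpha_j(\alpha_j-1)^2\,\mathrm d\pi=O(1/r)$. Also $\operatorname{dist}(a,\mathbb Z)\le2a|a-1|$ for $a\ge0$. By the Cauchy–Schwarz inequality,
$$\operatorname{dist}(d,\mathbb Z)\le2\int\sum_j\alpha_j|\alpha_j-1|\,\mathrm d\pi\le2\Big(d\int\sum_j\alpha_j(\alpha_j-1)^2\,\mathrm d\pi\Big)^{1/2}.$$
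Letting $r\to\infty$ shows that $d$ is an integer.

*Conclusion.* If $s\le1$, then $d\le1\le k-1$. If $s>1$, then $k\ge3$ and $k>s$, so $d$ is an integer below $k$. In both cases $l:=\lceil d\rceil\le k-1$.

For $|\kappa|=l$ and $m\ge k\mathbf 1$, every term on the left of (16) is non-negative, while the right side is non-positive. So all differences of order $l+1$ vanish for $m\ge k\mathbf 1$. On this set, therefore, $\mu(m)=\sum_{|\kappa|\le l}c_\kappa m^{(\kappa)}$, and $\kappa!\,c_\kappa=\nabla^\kappa\mu\ge0$ for $|\kappa|=l$.

The signed measure $(\phi-\sum c_\kappa y^\kappa)\,y^{k\mathbf 1}e^{-|y|}\,\mathrm dy/y$ has exponential tails and vanishing moments, so it is zero. Thus $\phi=\sum c_\kappa y^\kappa$. Homogeneity forces $d=l$, and leaves only the terms with $|\kappa|=l$. □

### B.4 Proofs of Results in Section 4

*Proof of Theorem 5(i).* Consider the functions $\int\theta^\alpha\,\pi(\mathrm d\alpha)$ on $\operatorname{int}\Sigma_D$, with $\pi$ a finite measure on $\overline\Delta{}^s_D$. They form a convex cone. It is closed under pointwise limits, because the value at the barycentre controls the mass of $\pi$. By Lemmas 13 and 14 it contains the extreme elements of $\mathcal G_D$. By Krein–Milman, it contains all of $\mathcal G_D$.

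Fix $A$, $m$, $p$ and $c<\underline H^s_{{\rm IDM},A}(p|m)$, and suppose that $(p-c)\theta^m\notin\Phi(A)$. Apply Lemma 8 with the form $p_0=\theta^m\theta_A$, for which $S$ consists of the non-empty supersets of the support of $m$. We obtain a positive $L$ of the form (11) with $L(\theta^m)=1$ and $L(p\,\theta^m)\le c$.

Each $g_K$ in (11) belongs to $\mathcal G_K$. Indeed, if a form $q$ represents an element of $\Phi(K)\cap\mathcal I_K$, then $q\,\theta_K^r\in\Phi(A)\cap\mathcal I_S$ by (RS), and $0\le L(q\,\theta_K^r)\to\langle q,g_K\rangle_K$ as $r\to\infty$. So $g_K=\int\theta^\alpha\,\pi_K(\mathrm d\alpha)$ on the simplex.

If $\#K\ge2$, the finiteness of $\langle\theta^m,g_K\rangle_K$ forces $m+\alpha$ to be positive on $K$ for $\pi_K$-almost all $\alpha$. If $K=\{i\}$, the corresponding term of $q\mapsto L(q\,\theta^m)$ is a multiple of evaluation at a vertex, which is $\mathrm{Di}_A(\cdot|m+se_i)$.

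Hence $q\mapsto L(q\,\theta^m)$ is a mixture of expectations $\mathrm{Di}_A(q|m+\alpha)$ with $\alpha\in\overline\Delta{}^s_A$ and $m+\alpha\ne0$. By (3) and the continuity of (2), $L(p\,\theta^m)\ge\underline H^s_{{\rm IDM},A}(p|m)>c$, a contradiction. □

*Proof of Theorem 5(ii).* By (i), it suffices to show that $\mathrm{Di}_A(p|\alpha)\ge0$ for all $p\in\Phi(A)$ and $\alpha\in\Delta^s_A$. Applying this to the polynomials in (1) then gives the reverse inequality between the lower previsions.

Write $p=\sum p_\kappa\theta^\kappa$ as a form of degree $n$. Let $A':=A\cup\{o\}$, and choose $\alpha_o$ with $(\alpha,\alpha_o)\in\Delta^s_{A'}$. Since $k\ge2$, for every $M\in\mathbb N$ the functional $\mathrm{Di}_{A'}(\cdot|(\alpha,M+\alpha_o))$ dominates $\underline H_{A'}(\cdot|Me_o)$ on polynomials of degree at most two. By Hahn–Banach, its restriction to these polynomials extends to a linear $L_M\ge\underline H_{A'}(\cdot|Me_o)$ on $\mathcal V(A')$.

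By (i) and Lemma 6, $L_M$ is a mixture of expectations $\mathrm{Di}_{A'}(\cdot|(\beta,M+\beta_o))$ with $(\beta,\beta_o)\in\overline\Delta{}^s_{A'}$. Let $\pi_M$ be the distribution of $\beta$ in this mixture. By (2), for each $\kappa\in\mathbb N_0^A$,
$$M^{|\kappa|}L_M(\theta^\kappa)=\int\beta^{(\kappa)}\,\mathrm d\pi_M+O(1/M).$$
For $|\kappa|\le2$, the left side tends to $\alpha^{(\kappa)}$. So $\pi_M$ converges weakly to the point mass at $\alpha$.

By (RS), $p\,\theta_o^M\in\Phi(A')$, whence $L_M(p)\ge0$. Multiplying by $M^n$ and letting $M\to\infty$ gives $\sum p_\kappa\alpha^{(\kappa)}\ge0$, which is the required inequality. □

*Proof of Theorem 5(iii).* Let $\mathsf D_i:=x_i\,\partial/\partial x_i$. We first construct a number $N\in(0,s]$ and sets $\mathcal F_A$ of positive $C^k$ functions on $\mathbb R^A_{>0}$, homogeneous of degree $N$, with the following properties.

F1. The family is closed under composition with linear maps that have non-negative entries and take positive vectors to positive vectors.

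F2. For $\phi\in\mathcal F_A$, we have $Q(\mathsf D)\phi\ge0$ whenever $Q$ is a polynomial of degree at most $k$ that is non-negative on $N\Sigma_A$.

F3. For some $\phi_0\in\mathcal F_{\{H,T\}}$, the function $t\mapsto\phi_0(t,1-t)$ continues analytically to the upper half-plane and is singular at $t=-1$.

*Case $k\le2$.* Since $k<k^*(s)$, we can choose a non-integer $N$ with $k-1<N\le s$. Let $\mathcal F_A$ consist of the powers $\ell^N$ of the non-zero linear forms $\ell$ with non-negative coefficients. Property F1 is clear, and $\phi_0=(2x_H+x_T)^N$ gives F3.

With $u_i:=\ell_ix_i/\ell(x)$, we have
$$\mathsf D_i\phi=Nu_i\phi,\qquad\mathsf D_i\mathsf D_j\phi=\big[N(N-1)u_iu_j+N\delta_{ij}u_i\big]\phi.$$
So $Q(\mathsf D)\phi/\phi$ equals $Q(Nu)$ if $k=1$, and $\frac1N\sum_iu_iQ(Ne_i)+(1-\frac1N)Q(Nu)$ if $k=2$. This proves F2.

*Case $3\le k\le s$.* Let $N:=k$, and let $\mathcal F_A$ consist of all positive $C^k$ functions, homogeneous of degree $k$, whose partial derivatives of order $k$ are non-negative. The chain rule gives F1.

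By Euler's identity and descending induction, $\phi$ has the same derivatives of order at most $k$ at $x$ as the form $y\mapsto\sum_{|\kappa|=k}\partial^\kappa\phi(x)y^\kappa/\kappa!$. Hence
$$Q(\mathsf D)\phi(x)=\sum_{|\kappa|=k}Q(\kappa)\,\partial^\kappa\phi(x)\,x^\kappa/\kappa!,$$
which gives F2. For F3, take $\phi_0=|x|^k+\epsilon|x|^{k+1}/(2x_H+x_T)$ with $\epsilon>0$ small. The derivatives of order $k$ of the first term equal $k!$, and those of the second are uniformly $O(\epsilon)$.

*The system.* For $\eta>0$, define
$$\Psi^\eta(A):=\{p\in\mathcal V(A):\langle p,\theta^\alpha\phi\rangle_A>0\text{ for all }\alpha\in\Delta^\eta_A,\ \phi\in\mathcal F_A\}.$$
By F2, each $\phi$ is non-decreasing and hence bounded on the simplex. So the integrals converge, and $\Psi^\eta$ is coherent.

On $\Sigma_D$, a slice of $\theta^\alpha\phi$ is a positive multiple of $\theta^{R\alpha}(\phi\circ T_\omega)$. Conversely, any $\beta\in\Delta^\eta_D$ equals $R\alpha$ for some $\alpha\in\Delta^\eta_A$, and for $\phi\in\mathcal F_D$ all slices of $\theta^\alpha(\phi\circ R)$ are positive multiples of $\theta^\beta\phi$. By F1 and (10), $\Psi^\eta$ satisfies (RS).

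The systems $\Psi^\eta$ increase as $\eta\downarrow0$. As in DDD's construction of the Haldane system, their union $\Psi^0$ therefore lies in $\mathbb C_{\rm rs}$. Put $\Psi:=\inf\{\Psi^0,\Phi^s_{\rm IDM}\}$. Its lower previsions are the minima of those of these two systems.

*Agreement up to horizon $k$.* Let $\beta:=m+\alpha$ with $\alpha\in\Delta^\eta_A$. Integration by parts gives $E_\beta[X_i\psi(X)]=E_\beta[(\beta_i+\mathsf D_i)\psi(X)]$. Iterating,
$$E_\beta[X^\kappa\phi(X)]=E_\beta\big[(\beta+\mathsf D)^{(\kappa)}\phi(X)\big]\quad\text{for }|\kappa|\le k.$$
The boundary terms vanish, because F2 bounds each $|Q(\mathsf D)\phi|$ by a multiple of $\phi$. By F2 and Lemma 6, the right side equals $E_\beta[\phi(X)]\int(\beta+\alpha')^{(\kappa)}\,\pi(\mathrm d\alpha')$ for a single probability measure $\pi$ on $N\Sigma_A$.

By (9), the posterior proportional to $\theta^\beta\phi\,\lambda_A$ thus agrees, up to degree $k$, with a mixture of the $\mathrm{Di}_A(\cdot|m+\alpha+\alpha')$. Let $\eta\to0$ and use the continuity of (2). For $\deg p\le k$, the lower prevision of $p$ given $m$ under $\Psi^0$ is then at least
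$$\min_{\alpha'\in N\Sigma_A}\mathrm{Di}_A(p|m+\alpha')\ge\underline H^s_{{\rm IDM},A}(p|m).$$
So $\Psi$ has the IDMM's $k$-step predictions. In particular, $\Psi\in\mathbb C^s$.

*Disagreement at a longer horizon.* Take $A=\{H,T\}$ and $m=(1,1)$. Letting $\alpha\to0$ shows that the lower prevision of $\Psi$ given $m$ is at most the expectation under the density proportional to $\phi_0(t,1-t)$ on $(0,1)$. If that lower prevision equalled the IDMM's on all polynomials, Lemma 6 would give
$$\phi_0(t,1-t)=\int t^{\alpha_H}(1-t)^{\alpha_T}\,\pi(\mathrm d\alpha)$$
for a finite measure $\pi$ on $\overline\Delta{}^s_A$. The right side continues analytically through the upper half-plane to a neighbourhood of $t=-1$. This contradicts F3. □
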